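# POOLING SAMPLE COUNTS ACROSS PROFILES IN STOPPING RULES FOR PRECISION MEDICINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A precision medicine study must decide when it has enough samples to name the best treatment for each of $m$ patient profiles. The stopping rule of Ding, Gao, and Zhao (2025) lets each threshold depend on the sample counts of all profiles. We study what this freedom is worth for normal samples with unknown variances. If a comparison has a fraction $r$ of the largest count in the study, its multiplicity term $\log m$ can be lowered, to first order, to $(1-\sqrt r)^2\log m$. The resulting rule has a finite-sample guarantee under every sampling strategy, and a matching lower bound applies to all count-dependent thresholds. For two treatments with equal variances, equal small gaps, fixed confidence and $m\to\infty$, the rule saves a factor of eight in simulation samples over the original, and four over any Bonferroni procedure. We also show that the original way of pooling counts can violate its guarantee.

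## 1 INTRODUCTION

Precision medicine (PM) assigns treatments according to patient profiles. The best treatment for a profile is learned from simulation runs or trial outcomes, and both are expensive. When every profile must be decided correctly, the usual safeguard is to divide the error level $\alpha$ among the $m$ profiles. The evidence required for each profile then grows like $\log m$.

Ding, Gao, and Zhao (2025), referred to below as DGZ, stop when all generalized likelihood ratio (GLR) statistics exceed their thresholds at the same time. They consider two versions of the probability of correct selection (PCS). For the simultaneous measure $\mathrm{PCS_A}$, their thresholds come from a union bound and exceed $2\log(m/\alpha)$. For the average measure $\mathrm{PCS_E}$, each threshold depends on the sample counts of all profiles. They leave better calibration and larger profile spaces as open directions.

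In the simulation literature, indifference-zone (IZ) procedures rely on a smallest relevant gap that is specified in advance (Shen et al. 2021). GLR rules need no such input. Their thresholds have been calibrated by Kaufmann and Koolen (2021) and, for unknown variances, by Jourdan et al. (2023). Ding et al. (2026) tighten the calibration of DGZ, and their analogue of $\mathrm{PCS_E}$ controls the error of each context separately. De Heide (2026) examines the role of the union bound over treatments. Applying a single-profile guarantee at level $\alpha/m$, however sharp that guarantee is, gives a Bonferroni procedure for $\mathrm{PCS_A}$.

In the multiple testing literature, it is classical that a correction can be avoided when all tests are significant together (Berger 1982; Hochberg 1988). Liu (1997) treats directional errors in that fixed-sample setting. Song and Fellouris (2019) obtain optimal sequential procedures for a fixed number of streams and vanishing error levels. For many streams, Malloy and Nowak (2014) find sharp constants for coordinate-wise procedures with a known null distribution and a common alternative. Jamieson and Jain (2018) give bounds up to constant factors for adaptive sampling.

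In this paper, we keep the statistic and the form of the DGZ rule and change only the thresholds. We obtain four results for independent normal samples.

- **Valid pooling.** Each threshold may be discounted according to the ratio of its own count to the largest count in the study. The guarantees hold for both measures, any number of treatments, unknown unequal variances and every sampling strategy (Theorems 1 and 2).
- **The limit of calibration.** For $\mathrm{PCS_A}$, as $m\to\infty$ with counts much larger than $\log m$, we prove a matching lower bound for arbitrary count-dependent thresholds (Theorem 3). When the counts differ by a factor of at most $\kappa$, the optimal common coefficient of $\log m$ is $((\sqrt\kappa-1)/(\sqrt\kappa+1))^2$.
- **Sample size.** For simulation with small gaps, we bound the expected sample size to first order (Theorem 4). For two treatments with equal variances and a symmetric population of profiles, no procedure improves on this bound by more than the factor $1-\alpha$ (Theorem 5).
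- **A counterexample.** The pooled thresholds in Theorem 1 of DGZ do not guarantee $\mathrm{PCS_E}$ under adaptive sampling when $\alpha$ is small (Proposition 1).

The difficulty is that an adaptive strategy can freeze a profile that looks convincingly wrong and continue with the others. Fixed-sample arguments then fail. However, no strategy can make many nearly tied profiles all look significant without sampling some of them heavily. The largest count therefore acts as an IZ parameter supplied by the data. The resulting boundary has the shape found by Schwarz (1962) for a known indifference zone.

Section 2 sets up the problem. Section 3 constructs the thresholds and establishes their limits. Section 4 compares sample sizes, and Section 5 concludes.

## 2 PROBLEM FORMULATION

There are $k\ge2$ treatments and $m\ge2$ profiles, with profile probabilities $p_1,\dots,p_m$. Samples of treatment $i$ under profile $j$ are independent $N(y_{ij},\sigma_{ij}^2)$ variables with unknown means and unknown positive variances. Each profile has a unique best treatment $i_j^*$. Its standardized gap is

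$$\delta_j=\min_{i\ne i_j^*}\frac{y_{i_j^*j}-y_{ij}}{(\sigma_{i_j^*j}^2+\sigma_{ij}^2)^{1/2}},\qquad\text{and}\qquad \delta_{\min}=\min_j\delta_j .$$

We attach an infinite sequence of samples to every pair $(i,j)$. Let $\bar y_{ij}(n)$ and $S_{ij}^2(n)$ be the sample mean and unbiased sample variance of its first $n$ terms. At each time, one more term of one sequence is revealed. In simulation the strategy chooses both $i$ and $j$, while in a clinical trial the arriving patient determines $j$.

Let $\boldsymbol N_t=(N_{t,ij})$ be the counts at time $t$, let $N_t^{\max}$ be their maximum, and let $\hat i_{t,j}$ be the treatment with the largest sample mean in profile $j$. Write $\hat i=\hat i_{t,j}$, $n=N_{t,ij}$ and $n'=N_{t,\hat ij}$. The statistic and stopping rule of DGZ are

$$Z_{ij}(t)=\frac{(\bar y_{\hat ij}(n')-\bar y_{ij}(n))^2}{2\{S^2_{ij}(n)/n+S^2_{\hat ij}(n')/n'\}},$$

$$\tau=\inf\{t: Z_{ij}(t)>\phi_{ij}(\boldsymbol N_t)\ \text{for all } j \text{ and all } i\ne\hat i_{t,j}\}.\tag{1}$$

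The rule cannot be triggered until every pair has two samples. As in DGZ, a threshold may also depend on which treatment leads.

Let $E_j=\{\tau<\infty,\ \hat i_{\tau,j}\ne i_j^*\}$. A rule *guarantees* $\mathrm{PCS_A}$ if $\mathbb P(\cup_jE_j)\le\alpha$ for every instance and sampling strategy. It guarantees $\mathrm{PCS_E}$ if $\sum_jp_j\mathbb P(E_j)\le\alpha$ in the same sense. For strategies that terminate almost surely, these conditions say that the respective PCS is at least $1-\alpha$.

Throughout, $L=\log(m/\alpha)$, and $f$ and $\bar\Phi$ are the standard normal density and upper tail. We use the standard bounds $f(z)/(1+z)\le\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$.

## 3 STOPPING RULES

Section 3.1 prepares two estimates for a single profile, and Section 3.2 combines them into thresholds. Section 3.3 proves the lower bound. Section 3.4 examines the pooling used by DGZ.

### 3.1 Noise Levels and Blocked Profiles

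Like Jourdan et al. (2023) and DGZ, we handle unknown variances through a time-uniform lower bound on the sample variances. For $n\ge2$, define $\gamma(n)$ by

$$\mathbb P\left(\frac{\chi^2_{n-1}}{n-1}\le\gamma(n)\right)=\frac{\alpha}{2mk\,n(n-1)} .$$

By a union bound, the event $\Omega=\{S^2_{ij}(n)\ge\gamma(n)\sigma^2_{ij}\text{ for all }i,j\text{ and }n\ge2\}$ has probability at least $1-\alpha/2$. The chi-square Chernoff bound gives, for each $\varepsilon>0$,

$$\gamma(n)\ge1-\varepsilon\quad\text{whenever } n\ge C_\varepsilon L,\tag{2}$$

where $C_\varepsilon$ depends only on $\varepsilon$ and $k$.

Now fix a profile and omit its index. For $i\neq i'$ and $n,n'\ge2$, let

$$T_{ii'}(n,n')=\frac{\bar y_i(n)-\bar y_{i'}(n')}{(\sigma_i^2/n+\sigma_{i'}^2/n')^{1/2}},\qquad d(n)=\sqrt{8\log\{8k(\log_2n)^2\}} .$$

The *noise level* of the profile is

$$V=\sup_{i\ne i',\ n,n'\ge2}\{T_{ii'}(n,n')-\mathbb ET_{ii'}(n,n')-d(n\vee n')\}.$$

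**Lemma 1** For any means and variances, $\mathbb P(V>v)\le\bar\Phi(v)$ for all $v\ge0$.

*Proof.* Let $U_i(n)=\sqrt n(\bar y_i(n)-y_i)/\sigma_i$. For $\ell\ge1$, the maximal inequality for Gaussian random walks gives

$$\mathbb P\left(\exists n\in[2^\ell,2^{\ell+1}):|U_i(n)|>d(n)/\sqrt2\right)\le2e^{-d(2^\ell)^2/8}=\frac1{4k\ell^2}.$$

These bounds sum over $i$ and $\ell$ to $\pi^2/24<1/2$. By Cauchy–Schwarz, $|T_{ii'}-\mathbb ET_{ii'}|\le(U_i(n)^2+U_{i'}(n')^2)^{1/2}$. Hence $\mathbb P(V\le0)\ge1/2$.

The Gaussian isoperimetric inequality (Borell 1975) implies that a 1-Lipschitz function of a standard normal vector exceeds its median by more than $v$ with probability at most $\bar\Phi(v)$. Every finite maximum of terms in $V$ is such a function of the standardized samples, with median at most zero. Passing to the increasing limit proves the claim. ∎

The second estimate shows that a small gap can prevent a decision, whatever the strategy does. Fix $b\ge0$. Call a profile *$M$-blocked* if there are no integers $2\le n_1,\dots,n_k\le M$ and no treatment $i$ such that

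$$T_{ii'}(n_i,n_{i'})>b+d(n_i\vee n_{i'})\quad\text{for all }i'\ne i .$$

This event depends only on the sample sequences of that profile.

**Lemma 2** For every real $M>0$, a profile with standardized gap $\delta$ is $M$-blocked with probability at least $\bar\Phi((\delta\sqrt M-b)_+)$.

*Proof.* Assume $M\ge2$, since otherwise the profile is always blocked. Let treatment 1 be best and let treatment 2 attain $\delta$. Put $\varsigma^2=\sigma_1^2+\sigma_2^2$ and $z=(\delta-b/\sqrt M)_+$. Lower $y_1$ by $z\sigma_1^2/\varsigma$ and raise $y_2$ by $z\sigma_2^2/\varsigma$.

The gap between these two treatments becomes $(\delta-z)\varsigma\in[0,b\varsigma/\sqrt M]$. Every other gap was at least $\delta\sigma_1\ge z\sigma_1^2/\varsigma$, so treatment 1 still has a largest mean. Under the shifted means, therefore, $\mathbb ET_{12}\le b$ and $\mathbb ET_{i1}\le0$ for all $i\ne1$ and all counts up to $M$. The profile is then $M$-blocked on $\{V\le0\}$, which has probability at least $1/2$.

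In standardized coordinates, the shift of the first $\lfloor M\rfloor$ samples of the two treatments has Euclidean norm at most $z\sqrt M$. By the Neyman–Pearson lemma, a set with probability at least $1/2$ under $N(\mu,I)$ has probability at least $\bar\Phi(\|\mu\|)$ under $N(0,I)$. ∎

### 3.2 The Pooled Thresholds

Let $u:(0,1]\to[0,\infty]$ be nonincreasing, with $b=u(1)<\infty$. For a comparison with counts $n$ and $n'$, set

$$\phi_{ij}(\boldsymbol N_t)=\frac{\{u(r)+d(n\vee n')\}^2}{2\min\{\gamma(n),\gamma(n')\}},\qquad r=\frac{n\wedge n'}{N_t^{\max}} .\tag{3}$$

The other profiles enter only through $N_t^{\max}$. For $v>b$, define

$$H(v)=\sup_{0<r\le1}\frac{v-u(r)}{\sqrt r},\qquad \pi(v)=\bar\Phi\big((H(v)-b)_+\big),$$

with $\pi(v)=0$ if $H(v)=\infty$.

To treat both measures together, take weights $w_j=1$ for $\mathrm{PCS_A}$ and $w_j=p_j$ for $\mathrm{PCS_E}$. Put $W=\sum_jw_j$ and $w=\max_jw_j$. The two lemmas yield the following bound.

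**Theorem 1** For every instance and sampling strategy, rule (1) with thresholds (3) satisfies

$$\sum_jw_j\,\mathbb P(E_j\cap\Omega)\le\int_b^\infty\min\left\{W,\frac{w}{\pi(v)}\right\}f(v)\,dv .\tag{4}$$

If the integral is at most $\alpha/2$, the rule guarantees the corresponding PCS.

*Proof.* Label the profiles so that $\delta_1\le\dots\le\delta_m$. On $\Omega\cap\{\tau<\infty\}$, every comparison at time $\tau$ satisfies

$$T_{\hat ii}>u(r)+d(n\vee n')\ge b+d(n\vee n').\tag{5}$$

Thus no profile is $M$-blocked for any $M\ge N_\tau^{\max}$.

Suppose also that $E_j$ occurs, and apply (5) with $i=i_j^*$. At any fixed counts, the statistic of an inferior treatment against $i_j^*$ has mean at most $-\delta_j\sqrt{n\wedge n'}$. The noise level of profile $j$ therefore satisfies

$$V_j>u(r)+\delta_j\sqrt{rN_\tau^{\max}} .$$

It follows that $V_j>b$ and $N_\tau^{\max}\le M_j$, where $M_j=H(V_j)^2/\delta_j^2$. If $M_j$ is finite, none of the profiles $1,\dots,j-1$ is $M_j$-blocked.

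These necessary conditions no longer involve the strategy. Given $V_j$, the sequences of profiles $1,\dots,j-1$ are independent. Their gaps are at most $\delta_j$, so by Lemma 2 each is $M_j$-blocked with probability at least $\pi(V_j)$. Hence

$$\mathbb P(E_j\cap\Omega)\le\mathbb E\left[\mathbf 1\{V_j>b\}(1-\pi(V_j))^{j-1}\right]\le\int_b^\infty(1-\pi(v))^{j-1}f(v)\,dv .$$

The last step uses Lemma 1, since the function inside the expectation is nondecreasing in $V_j$. Finally, $\sum_jw_j(1-\pi)^{j-1}\le\min\{W,w/\pi\}$, which proves (4). The event $\Omega^c$ adds at most $\alpha/2$ to either error measure. ∎

To choose $u$, suppose that $u(r)\ge a-(b+s)\sqrt r$ for all $r$, where $a>b$ and $s\ge0$. For $b<v<a$, put $\lambda=(v-b)/(a-b)$. Averaging this bound with $u(r)\ge b$ gives $u(r)\ge v-\lambda(b+s)\sqrt r$. Thus $H(v)\le\lambda(b+s)$, and

$$\pi(v)\ge\bar\Phi(\lambda s).\tag{6}$$

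**Theorem 2** Let

$$s=\sqrt{2\log\frac Ww},\qquad a=\sqrt{2\log\frac{2W(1+s)^2}{\alpha}},\qquad b=\sqrt{(a^2-s^2)_+}.$$

Then the thresholds (3) with

$$u(r)=\max\{b,\ a-(b+s)\sqrt r\}\tag{7}$$

guarantee $\mathrm{PCS_A}$ when $w_j=1$, and $\mathrm{PCS_E}$ when $w_j=p_j$.

*Proof.* Since $a\le b+s$, we have $u(1)=b$. For $b<v<a$, we claim that $v^2+s^2-\lambda^2s^2\ge a^2$. If $b>0$, then $a^2=b^2+s^2$, and convexity gives $v=(1-\lambda)b+\lambda a\ge(b^2+\lambda^2s^2)^{1/2}$. If $b=0$, the claim follows from $v=\lambda a$ and $s\ge a$.

By (6) and $w=We^{-s^2/2}$, the integrand in (4) is therefore at most $W(1+s)e^{-a^2/2}$ on $(b,a)$. This interval has length at most $s$. The integral over $(a,\infty)$ is at most $We^{-a^2/2}$. The total is at most $W(1+s)^2e^{-a^2/2}=\alpha/2$. ∎

Consider $\mathrm{PCS_A}$ with $k$ and $\alpha$ fixed, and counts satisfying $n/\log m\to\infty$ and $\log\log n=o(\log m)$. The thresholds of Theorem 2 are then

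$$\phi_{ij}=(1-\sqrt r)^2\log m+o(\log m).$$

A single very hard profile can inflate $N_t^{\max}$ and remove the discount. To guard against this, one may use the $q$th largest of the profile maxima $\max_iN_{t,ij}$ and cap $r$ at one. In the proof of Theorem 1, at most $q-1$ profiles can then be blocked. Since $\sum_{j\ge1}\mathbb P(\mathrm{Bin}(j-1,\pi)<q)=q/\pi$, bound (4) holds with $qw$ in place of $w$.

### 3.3 The Limit of Calibration

We now allow arbitrary thresholds in (1). Fix $r\in(0,1)$ and integers $M=M_m$ with $M/\log m\to\infty$. Let $\boldsymbol N^{(j)}$ be the count vector with $\lceil rM\rceil$ samples for each treatment of profile $j$ and $M$ samples for every other pair.

**Theorem 3** Fix $k$ and constants $\psi_0,\psi_1\ge0$ such that

$$\psi_0+(1+\psi_1)\sqrt r<1.\tag{8}$$

Suppose that, at each $\boldsymbol N^{(j)}$, the thresholds are at most $\psi_0^2\log m$ in profile $j$ and at most $\psi_1^2\log m$ in the other profiles. Then there are instances and simulation strategies for which $\mathbb P(\cup_jE_j)\to1$ as $m\to\infty$.

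*Proof.* Let $s=\sqrt{2\log m}$ and $n=\lceil rM\rceil$. Choose $\varepsilon>0$ so that $c=1+\psi_1+2\varepsilon$ satisfies $\psi_0+\varepsilon+c\sqrt r<1$. Give every profile unit variances and the means $y_1=cs\sqrt{2/M}$, $y_2=0$, and $y_i=-1$ for $i\ge3$.

First take $n$ samples of every treatment in profiles $1,\dots,m-1$. Each of these profiles has $T_{21}(n,n)>(\psi_0+\varepsilon)s$ with probability

$$\bar\Phi\big((\psi_0+\varepsilon+c\sqrt r+o(1))s\big),$$

and $m$ times this probability tends to infinity. Such a profile therefore exists with probability tending to one. Freeze the first one, say $J$, and bring all other profiles to $M$ samples per treatment. The rule cannot stop before the freeze, because profile $m$ has no samples. If it stops between the freeze and the arrival at $\boldsymbol N^{(J)}$, it errs in profile $J$.

Union bounds over the underlying sequences show that the following hold together with probability tending to one:

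- Every profile has $T_{12}(M,M)>(\psi_1+\varepsilon)s$, because $m\bar\Phi((1+\varepsilon)s)\to0$.
- All sample means and variances at counts $n$ and $M$ are within $o(1)$ of their true values, because $M/\log m\to\infty$.

At $\boldsymbol N^{(J)}$, every comparison of treatments 1 and 2 then exceeds its threshold. The comparisons of the leader with treatments $i\ge3$ have statistics of order $M$, so they do too. Hence the rule has stopped, with an error in profile $J$. ∎

Condition (8) is exactly the obstruction that Theorem 1 leaves.

**Corollary 1** Fix $k$ and $\alpha$. Let $\psi:(0,1]\to(0,\infty]$ be nonincreasing with $\psi(1)<\infty$, and use (3) with $u=\psi\sqrt{2\log m}$. Define

$$\Lambda=\inf_{0<r\le1}\{\psi(r)+(1+\psi(1))\sqrt r\}.$$

If $\Lambda>1$, the rule guarantees $\mathrm{PCS_A}$ for all large $m$. If $\Lambda<1$, its worst-case error probability tends to one.

*Proof.* Let $\Lambda>1$, and apply (6) with $s=\sqrt{2\log m}$, $a=\Lambda s$ and $b=\psi(1)s$. Since $\lambda s\le v/\Lambda$ for $b<v<a$, the integral in (4) is at most

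$$m\bar\Phi(\Lambda s)+\int_b^\infty(1+v)e^{-(1-\Lambda^{-2})v^2/2}\,dv,$$

which tends to zero.

If $\Lambda<1$, then (8) holds for some $r<1$ with $\psi_0$ and $\psi_1$ slightly above $\psi(r)$ and $\psi(1)$. Apply Theorem 3 with $M=m$. Its hypothesis holds for large $m$ by (2) and $d(m)=o(\sqrt{\log m})$. ∎

As an example, fix $\kappa>1$ and consider count vectors with all entries in $[M/\kappa,M]$, where $M/\log m\to\infty$ and $\log\log M=o(\log m)$. Apply Corollary 1 with $\psi$ constant on $[1/\kappa,1]$ and equal to 2 below that interval. Apply Theorem 3 with $r=1/\kappa$ and $\psi_0=\psi_1$. Together they show that the smallest common bound on the thresholds at these vectors, over all calibrations that guarantee $\mathrm{PCS_A}$, is

$$\left\{\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2+o(1)\right\}\log m .$$

Counts that differ by a factor of four thus require only one ninth of the Bonferroni term.

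### 3.4 Pooling by Averaging

Theorem 1 of DGZ pools counts through an average over profiles. We state it for $k=2$, $p_j=1/m$ and a common count $n_j$ for both treatments in profile $j$. Its tuning parameters are $\eta>0$ and $s_0>1$, the latter called $s$ in DGZ. The threshold of profile $j$ is $\gamma_\mu n_j/\{\gamma_\sigma(n_j-1)\}$, where

$$\gamma_\mu-\log\gamma_\mu=C(s_0)+2\log\frac8\alpha+2\log\Big\{\frac1m\sum_j(2s_0+\log n_j)^{s_0}\Big\},$$

$$\frac1m\sum_j\Big(1+\frac{\log n_j}{\log(1+\eta)}\Big)^{s_0}\rho^{\,n_j}=\frac{\alpha}{8\zeta(s_0)},\qquad\rho=(\gamma_\sigma e^{1-\gamma_\sigma})^{1/(2+2\eta)} .\tag{9}$$

Here $C(s_0)$ is a constant and $\zeta$ is the Riemann zeta function. We take the roots $\gamma_\sigma<1<\gamma_\mu$, which give the largest thresholds. The problem with (9) is that it discounts lightly sampled profiles for being few, although a strategy can choose them for being wrong.

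**Proposition 1** Fix $\eta>0$, $s_0>1$ and an initial sample size $n_0\ge2$. Let $\theta=(2+2\eta)/(3+2\eta)<1$. There is $c>0$ such that, for every sufficiently small $\alpha$, these thresholds give $1-\mathrm{PCS_E}\ge c\,\alpha^\theta>\alpha$ for some instance and some almost surely terminating simulation strategy.

*Proof.* Take $m=M=\lceil\alpha^{-2}\rceil$, means $(1,0)$ and unit variances. Put $z=\alpha^{-\theta/(n_0-1)}$. Take $n_0$ samples per treatment in profiles $1,\dots,m-1$, and freeze those with $\bar y_2>\bar y_1$ and $Z>z$. Bring all other profiles to $M$ samples per treatment. If the rule has not stopped, equalize the counts and continue with equal allocation, which terminates almost surely.

At count $n_0$, the variable $(n_0-1)(S_1^2+S_2^2)$ is $\chi^2_{2(n_0-1)}$ and is independent of the sample means. Its distribution function is bounded by a constant times $x^{n_0-1}$ and has that order near zero. The freezing probability is therefore of order $z^{-(n_0-1)}=\alpha^\theta$. With probability tending to one, so is the frozen fraction.

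On that event, consider (9) when the other profiles have reached $M$. The frozen profiles force $\rho^{n_0}=O(\alpha^{1-\theta})$, so $\rho\to0$. The other profiles then contribute $o(\alpha)$ to the left side. Thus $\rho^{n_0}$ is of exact order $\alpha^{1-\theta}$, and

$$\gamma_\sigma\ge\rho^{2+2\eta}/e\ge c'\alpha^{\theta/n_0}$$

for a constant $c'>0$. Since $\gamma_\mu=O(\log(1/\alpha))$, all thresholds are $O(\alpha^{-\theta/n_0}\log(1/\alpha))=o(z)$.

With probability tending to one, every profile at count $M$ has $Z\ge M/8>z$. The rule has then stopped by this time, and every frozen profile is wrong. ∎

Theorem 2 provides a valid replacement for these thresholds.

## 4 SAMPLE SIZE COMPARISONS

We compare expected sample sizes analytically for $\mathrm{PCS_A}$ in the simulation environment. The number $k$ is fixed, $\alpha\le1/2$, and limits are taken along any sequence of problems with

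$$L\to\infty,\qquad\max_j\delta_j\to0,\qquad\log\log(1/\delta_{\min})=o(L).\tag{10}$$

The second condition makes the cost of estimating variances negligible. The third does the same for the iterated logarithms.

### 4.1 The Cost of the Pooled Rule

We use the following *top-up strategy*. Start with two samples per pair. While the rule is not met, choose any profile that fails it and take one more sample of each of its treatments.

**Theorem 4** Under (10), the $\mathrm{PCS_A}$ rule of Theorem 2 with the top-up strategy satisfies

$$\mathbb E\tau\le(1+o(1))\,k\sum_jt_j,\qquad t_j=\max\left\{\frac{2\log(1/\alpha)}{\delta_j^2},\ \frac{2\log(m/\alpha)}{(\delta_j+\delta_{\min})^2}\right\}.$$

*Proof.* Fix a small $\varepsilon>0$. Below, $C$ denotes absolute constants, and $C_\varepsilon$ denotes constants that depend on $\varepsilon$ and $k$. All statements hold far enough along the sequence, uniformly in $j$.

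We have $a^2=2L+o(L)$, $b^2=2\log(1/\alpha)+o(L)$ and $\sqrt{2L}\le a\le b+s$. Considering $n\le\delta_{\min}^{-4}$ and $n>\delta_{\min}^{-4}$ separately, (10) gives

$$d(n)\le\varepsilon\sqrt L+\varepsilon\delta_{\min}\sqrt n\quad\text{for all }n\ge2.$$

Let $K_j$ be the last $n$ at which some $S_{ij}^2(n)$ exceeds $(1+\varepsilon)\sigma_{ij}^2$, or zero if there is none. Chernoff bounds give $\mathbb P(K_j\ge n)\le C_\varepsilon e^{-n/C_\varepsilon}$.

Suppose profile $j$ fails the rule at a common count $n>K_j+C_\varepsilon L$. Each statistic $T_{i_j^*i}$ is at least $\delta_j\sqrt n-V_j-d(n)$. By (2), the profile would pass if all of them exceeded $(1+2\varepsilon)\{u(r)+d(n)\}$. Since $u\le a\le2\sqrt L$, failure implies

$$(1-3\varepsilon)\delta_j\sqrt n\le u(r)+V_j+7\varepsilon\sqrt L.\tag{11}$$

In particular, the procedure terminates. If $n_j$ is the final count per treatment in profile $j$, with its last batch completed, then $\delta_j^2n_j/L$ has a bounded second moment.

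Let $\mathcal G$ be the event that $\max_jV_j\le s+\varepsilon\sqrt L$ and $\max_jK_j\le C_\varepsilon L$. For $C_\varepsilon$ large enough, Lemma 1 and union bounds give $\mathbb P(\mathcal G)\to1$. By Cauchy–Schwarz, $\mathbb E[n_j;\mathcal G^c]=o(L/\delta_j^2)$.

The largest count increases only when a profile with $r=1$ fails, and then $u(r)=b$. On $\mathcal G$, (11) therefore gives $\delta_{\min}\sqrt{N_t^{\max}}\le(1+C\varepsilon)(b+s)$ at all times. Consequently,

$$u(r)\le\max\{b,\ a-(1-C\varepsilon)\delta_{\min}\sqrt n\}.$$

Substituting this in (11), a failure on $\mathcal G$ at a count $n>K_j+C_\varepsilon L$ implies

$$(1-C\varepsilon)\sqrt n\le\max\left\{\frac b{\delta_j},\frac a{\delta_j+\delta_{\min}}\right\}+\frac{(V_j)_++7\varepsilon\sqrt L}{\delta_j}.$$

Thus $\mathbb En_j\le t_j+(C\varepsilon+o(1))L/\delta_j^2$. Since $t_j\ge L/(2\delta_j^2)$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

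The multiplicity term is charged at the distance $\delta_j+\delta_{\min}$, as it would be in an IZ procedure that knew the smallest gap.

### 4.2 Two Treatments

Let $k=2$, and let $G$ be a fixed distribution with compact support in $(0,\infty)$ and smallest support point $g_0$. Draw $\xi_1,\dots,\xi_m$ independently, with $|\xi_j|\sim G$ and independent uniform signs. Give profile $j$ unit variances and the means $(h\xi_j/\sqrt2,\,-h\xi_j/\sqrt2)$, so that $\delta_j=h|\xi_j|$. Let $h$ vary so that (10) holds, and define

$$t(\xi)=\frac4{h^2}\max\left\{\frac{\log(1/\alpha)}{\xi^2},\frac{L}{(|\xi|+g_0)^2}\right\}.$$

Since $\delta_{\min}\ge hg_0$, Theorem 4 bounds the average cost of the pooled rule by $(1+o(1))\,m\,\mathbb Et(\xi_1)$.

For the converse we use Lemma 1 of Kaufmann et al. (2016). For two instances and an almost surely finite stopping time, it states that the sum of expected counts times per-sample Kullback–Leibler divergences is at least $\mathrm{kl}(p,q)$. Here $p$ and $q$ are the probabilities under the two instances of any event determined at stopping, and expectations are taken under the first. The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$.

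**Theorem 5** Consider any sampling, stopping and selection procedure that terminates almost surely and has $\mathrm{PCS_A}\ge1-\alpha$ on all unit-variance instances. It may depend on $G$ and $h$. Averaged over the population above,

$$\mathbb E\tau\ge(1-\alpha-o(1))\,m\,\mathbb Et(\xi_1).$$

*Proof.* Set $\xi_j=\xi\neq0$ and keep the other profiles random. Let $\nu_j(\xi)$ be the expected total number of samples from profile $j$. Let $P_j(\xi)$ be the probability that all selections are correct, and $Q_j(\xi)$ the probability that only the $j$th is wrong.

Take $\xi'$ of the opposite sign, and regard the other parameters as randomization in the procedure. Consider the event that all other selections are correct and the $j$th agrees with $\xi$. The cited lemma gives

$$\nu_j(\xi)\frac{h^2(\xi-\xi')^2}{4}\ge P_j(\xi)\log\frac1{Q_j(\xi')}-\log2.\tag{12}$$

We use two choices of $\xi'$. First, let $\xi'\to0$ and use $Q_j(\xi')\le\alpha$. Second, the events that only profile $j$ is wrong are disjoint, so $\sum_j\mathbb EQ_j(\xi_j)\le\alpha$. For fixed $\varepsilon>0$, all but $\varepsilon m$ indices therefore have $\mathbb EQ_j(\xi_j)\le\alpha/(\varepsilon m)$. Since $G([g_0,g_0+\varepsilon])>0$, each such index admits a point $\xi'$ of each sign with $|\xi'|\le g_0+\varepsilon$ and $Q_j(\xi')\le C_\varepsilon\alpha/m$. Constants in this proof may depend on $G$.

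For these indices and $|\xi|$ in the support of $G$, (12) yields

$$\nu_j(\xi)\ge P_j(\xi)t(\xi)-(C\varepsilon+o(1))L/h^2 .$$

On this support, $t$ is of order $L/h^2$. Let $A$ be the event that all selections are correct. Summing and averaging gives

$$\mathbb E\tau\ge\mathbb E\Big[\mathbf 1_A\sum_jt(\xi_j)\Big]-(C\varepsilon+o(1))mL/h^2 .$$

The covariance of $\mathbf 1_A$ and $\sum_jt(\xi_j)$ is at most $C\sqrt{\alpha m}\,L/h^2=o(mL/h^2)$ in absolute value. Use $\mathbb P(A)\ge1-\alpha$ and let $\varepsilon\to0$. ∎

Call a procedure *Bonferroni* if its error probability in profile $j$ is at most $\alpha_j$ on every instance, for fixed levels with $\sum_j\alpha_j\le\alpha$.

**Corollary 2** In the population above, suppose all standardized gaps equal $\delta$ and $\alpha\ge m^{-1/3}$. Under (10), the expected sample sizes of almost surely terminating procedures obey Table 1.

Table 1: Expected sample size in units of $mL/\delta^2$, up to $o(1)$.

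| Procedure | Sample size |
|---|---|
| $\mathrm{PCS_A}$ rule of DGZ, any strategy | at least $8$ |
| Any Bonferroni procedure | at least $4$ |
| Pooled rule with the top-up strategy | at most $1$ |
| Any procedure with $\mathrm{PCS_A}\ge1-\alpha$ on all instances | at least $1-\alpha$ |

*Proof.* The last two rows follow from Theorems 4 and 5, because $\log(1/\alpha)\le L/4$.

For the second row, move profile $j$ just past a tie. The cited lemma gives $\nu_j\delta^2/4\ge\mathrm{kl}(1-\alpha_j,\alpha_j)$. By convexity and monotonicity, the average of the right side is at least $\mathrm{kl}(1-\alpha/m,\alpha/m)=(1-o(1))L$.

For the first row, each of the two summands of the threshold in Theorem 2 of DGZ is at least $L$. Fix $\varepsilon>0$. By Lemma 1 and the strong law, there are $c,C>0$ such that a profile satisfies the following with probability at least $1-\varepsilon$: its noise level is at most $C$, all its sample variances exceed $c$, and those at counts above $C$ exceed $1-\varepsilon$.

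Suppose such a profile passes with $n+n'\le8L/\delta^2$. By (10),

$$|T_{12}|\le\delta\sqrt{2nn'/(n+n')}+o(\sqrt L).$$

Passing requires $|T_{12}|>2\sqrt{cL}$, which forces $n\wedge n'\to\infty$. It therefore requires $|T_{12}|>2\sqrt{(1-\varepsilon)L}$. Since $2nn'/(n+n')\le(n+n')/2$, we obtain $n+n'\ge(8-8\varepsilon-o(1))L/\delta^2$. Take expectations and let $\varepsilon\to0$. ∎

## 5 CONCLUSION

The sample counts of a PM study limit how many nearly tied profiles it can contain, and a stopping rule can use this under any sampling strategy. Corollary 1 identifies the first-order boundary between valid and invalid monotone discounts for $\mathrm{PCS_A}$. In the two-treatment populations of Section 4.2, changing the thresholds and using the top-up strategy reaches the optimal sample size up to the factor $1-\alpha$.

The guarantees are finite-sample, but the savings are asymptotic. The margin $d(n)$ was chosen for a short proof, and we claim no gain for small profile spaces. Optimal sample sizes for more treatments, for gaps that are not small, and for $\mathrm{PCS_E}$ are not settled here.
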